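# Fourth-Root Entropy Bounds for Stochastic Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Information ratios and decision–estimation coefficients bound regret by the square root of the entropy $p$ of the loss class. For convex losses in dimension $d$, the one-query coefficient can be of order $d^2$, so these methods give at best $d\sqrt{\min\{p,d\}\,T}$. Xu (2026) showed that adaptive continuation overcomes this coefficient on one family, the dimples. We prove a polynomial improvement for arbitrary classes. On any convex body, every class of bounded convex losses with entropy $p\le d^{4/3}$ has minimax regret

$$\widetilde O\big(d\,p^{1/4}\sqrt T\big).$$

In particular, every family that depends Lipschitz-continuously on $\widetilde O(d)$ parameters has regret $\widetilde O(d^{5/4}\sqrt T)$. This is polynomially below the $\Omega(d^{4/3}\sqrt T)$ lower bound for the full convex class.

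We also prove that continuation cannot remove the entropy factor. For $\log^3 d\le p\le d^{7/8}$, a chain of dimples with entropy at most $p$ forces regret $\widetilde\Omega(d\,p^{1/14}\sqrt T)$. Thus $d^{\nu}$ hidden bits, for any $\nu>0$, already make convex bandits polynomially harder than linear bandits. The dependence on entropy is polynomial, with an exponent strictly between $0$ and $1/2$.

## 1 Introduction

A learner knows a convex body $C\subset\mathbb R^d$ and a class $\mathfrak F$ of continuous convex functions $C\to[0,1]$. One member $F$ is fixed and hidden. In round $t$ the learner plays $X_t\in C$ and receives

$$O_t=F(X_t)+\xi_t,\qquad \xi_t\overset{\rm iid}{\sim}N(0,1).$$

Write

$$R_T=\sum_{t=1}^T\{F(X_t)-\min_CF\},\qquad \mathfrak R(\mathfrak F,T)=\inf_\pi\sup_{F\in\mathfrak F}\mathbb E_FR_T .$$

For the class of all such functions, $\mathfrak R$ lies between $\Omega(d^{4/3}\sqrt T)$ and $\widetilde O(d^{3/2}\sqrt T)$ at long horizons (Rajaraman and Han, 2026; Fokkema et al., 2024; Bakhtiari et al., 2026). We ask how regret depends on the amount of hidden information. We measure it by the metric entropy $p$ of $\mathfrak F$, which is at most $\log|\mathfrak F|$ for a finite class.

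**Why the square root can be too large.** The standard bound is $\sqrt{\Gamma pT}$, where $\Gamma$ bounds the information ratio or the decision–estimation coefficient (Russo and Van Roy, 2016; Foster et al., 2021). The corresponding lower bounds contain no factor of $p$ (Foster et al., 2023). The dimple family of Bakhtiari et al. (2025) shows that a value of $\Gamma$ valid for all convex classes is $\widetilde\Omega(d^2)$. This route therefore yields no less than $d\sqrt{pT}$ when $p\le d$. It charges every bit the price of the most expensive one.

Xu (2026) observed that for dimples only the first bits are expensive. An experiment that chooses later directions from earlier answers has cost-to-progress ratio $\widetilde O(d)$. That argument uses the explicit formula for the loss, and it raises two questions. Does convexity alone make continuation profitable? Does continuation restore the rate $d\sqrt T$ for every family with about $d$ parameters, as it does for dimples and linear losses? We answer the first question positively and the second negatively.

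**A fourth-root bound.** Let $\mathfrak R(d,p,T)$ be the largest minimax regret among classes of entropy at most $p$. For $\log^3d\le p\le d^{4/3}$ and polynomial horizons $T\ge d^4$, we prove

$$\boxed{\ \widetilde\Omega\big(d\min\{p,d^{7/8}\}^{1/14}\sqrt T\big)\ \le\ \mathfrak R(d,p,T)\ \le\ \widetilde O\big(d\,p^{1/4}\sqrt T\big).\ }\tag{1}$$

The upper bound holds at every horizon, with no smoothness, symmetry or curvature assumption.

Its proof adds a third form of progress to the two counted by stopped information complexity. At risk scale $b$, we construct an experiment with $\widetilde O(d^2/b^2)$ queries that does one of three things. It gains order $k$ nats, or reaches a smaller risk scale, or lowers a geometric potential by $\widetilde\Omega(1/k)$. The potential has logarithmic range. Hence $\widetilde O(p/k+k)$ experiments suffice, and we take $k=\sqrt p$.

**Chains of dimples.** The lower bound places $m$ hidden directions in one convex function. Each becomes visible only after the preceding one has been located, so adaptive amplification must start again $m$ times. The construction uses about $m^{7/3}$ bits and multiplies regret by $m^{1/6}$.

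**Relation to prior work.** The closest work is Xu (2026), from which we take the cost $b^2N+bR$ and the use of a multistep experiment as the unit of analysis. Adaptive amplification also improves on one-query analyses in phase retrieval and in low-rank polynomial bandits (Lattimore and Hao, 2021; Huang et al., 2021). Those results concern specific link functions. Amsel et al. (2025) obtain a square-root saving in log-cardinality for learning a matrix from exact matrix–vector products.

For an arbitrary convex class with $p\asymp d$, the best earlier guarantees we know are those for the full class. They have exponent $3/2$ on general bodies. On the ball, Nguyen and Do (2026) survey recent exponents slightly above $1.4$. Equation (1) gives $5/4$.

The earlier superlinear lower bounds hide a matrix. Rajaraman and Han (2026) use $d^2$ parameters. Nguyen and Do (2026) show that the version with an $r\times d$ matrix has rate $\max\{d,(dr)^{2/3}\}\sqrt T$, which becomes superlinear only beyond $d^{3/2}$ parameters. Our construction instead combines the dimple with the chain of Nemirovski (1994) and the idea of a shielding wall from Bubeck et al. (2019).

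The upper bound uses smoothed one-point gradient estimates, as in Flaxman et al. (2005), and a convex extension in the spirit of Fokkema et al. (2024). Its one deep external input is the pair of mean-norm and mean-width estimates for isotropic convex bodies due to Bizeul and Klartag (2025) and Milman (2015).

Section 2 states the results and Section 3 draws consequences. Appendix A proves the upper bound and Appendix B the lower bound.

## 2 Entropy and the minimax regret exponent

Throughout, $d,T\ge2$ and $|\cdot|$ is the Euclidean norm. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. A class has *entropy at most $p$ at horizon $T$* if it has a subset of at most $e^p$ members that approximates every member within $1/T$ in the uniform norm.

**Theorem 2.1 (Fourth-root entropy bound).** *Let $C$ be any convex body, and let $\mathfrak F$ have entropy at most $p$ at horizon $T$, where $p\ge1$. Then*

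$$\mathfrak R(\mathfrak F,T)\lesssim d\,\big(p^{1/4}+p^{1/2}d^{-1/3}\big)\sqrt T\,\log^{11}(dT).\tag{2}$$

*The first term dominates when $p\le d^{4/3}$.*

The theorem follows from a local statement about functions on all of $\mathbb R^d$. Fix $b\in[1/T,1]$. Let $\mathcal F$ be a finite set of convex functions on $\mathbb R^d$, which may be queried anywhere with standard Gaussian noise. Put $\Delta_f=f-\min f$. We call $\mathcal F$ *localized at scale $b$* if its members are $16T^2$-Lipschitz and, for all $f,f'\in\mathcal F$ and all $x$,

$$|f(x)-f'(x)|\le1,\qquad \Delta_f(x)\ge|x|/d-5,\qquad \Delta_f(0)\le b.\tag{3}$$

Fix a minimizer $z_f$ of each $f$. For a sufficiently large universal constant $A$, set

$$\ell=\lceil A\log(dT)\rceil,\qquad n=\lceil\ell^{14}d^2/b^2\rceil,\qquad \rho=b\sqrt n/\ell.\tag{4}$$

For a law $Q$ on $\mathcal F$, define the Bayes risk $r_{\rm B}(Q)=\min_x\mathbb E_Q\Delta_f(x)$ and the potential

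$$\Psi(Q)=\inf_Y\ \mathbb E\left[\frac{\Delta_f(Y)}b+\log\Big(1+\frac{z_f^\top\operatorname{Cov}(Y)^{-1}z_f}{\rho^2}\Big)\right].\tag{5}$$

Here $f\sim Q$, and $Y$ ranges over nondegenerate Gaussian vectors independent of $f$. The potential is small when some low-loss Gaussian is wide in the direction of the minimizer.

**Theorem 2.2 (Three forms of progress).** *Let $\mathcal F$ be localized at scale $b$, and let $1\le k\le d^{2/3}$. For every prior $Q$ there is an experiment with transcript $Z$, deterministic length $N\ge1$, regret $R$ and terminal posterior $Q'$ such that*

$$b^2N+b\,\mathbb ER\lesssim\ell^{19}d^2\left[\frac{I(f;Z)}k+k\{\Psi(Q)-\mathbb E\Psi(Q')\}+\mathbb P(\mathsf M)\right].\tag{6}$$

*Here $\mathsf M$ is the event that the posterior Bayes risk is at most $b/24$ at some time during the experiment. Moreover, $0\le\Psi\le\ell-1$.*

The next result limits what any experiment can achieve.

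**Theorem 2.3 (Few bits force superlinear regret).** *Fix $M\ge4$ and let $d\ge d_0(M)$. Suppose $d^4\le T\le d^M$ and $\log^3d\le p\le d^{7/8}$. There is a class $\mathfrak F$ of $1$-Lipschitz convex functions $B_2^d\to[0,1]$ with $\log|\mathfrak F|\le p$ and*

$$\mathfrak R(\mathfrak F,T)\gtrsim\frac{d\,p^{1/14}\sqrt T}{\log^6d}.\tag{7}$$

**Proof ideas.** The experiment behind (6) runs in windows. In each window it estimates the difference between the predicted gradient and the true gradient. In the next window it minimizes the posterior mean loss tilted by twice that estimate, plus a quadratic penalty. Convexity implies that the correlation of the estimate with the minimizer doubles, unless the penalty absorbs it. Doubling cannot continue indefinitely. When it stops, the learner holds a low-loss point whose direction has correlation about $k^{-1/2}$ with the minimizer. Stretching the Gaussian in (5) along this direction lowers $\Psi$ by about $1/k$.

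For (7), each hidden direction is a normalized sum of vectors drawn from a list of polynomial size. Deleting one summand barely changes the observations until the learner has paid a large regret. Before that time, no query correlates noticeably with any summand, and the later directions remain invisible.

**Scope.** The two exponents in (1) do not match. The policy behind Theorem 2.1 is obtained by minimax duality and is not claimed to be computationally efficient. Its guarantee is a worst case over classes, and particular families, including the dimples, admit smaller regret. Neither theorem changes the known bounds for the full convex class.

## 3 Consequences and the remaining question

Suppose $\mathfrak F=\{F_\theta:\theta\in\Theta\subset[-1,1]^P\}$ and $\|F_\theta-F_{\theta'}\|_\infty\le G\|\theta-\theta'\|_\infty$, with $G$ polynomial in $dT$. Partitioning the cube gives entropy at most $P\log\lceil2GT\rceil$. The regret is therefore $\widetilde O(dP^{1/4}\sqrt T)$ for $P\le d^{4/3}$, however nonlinear the parametrization is.

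More generally, define

$$\beta(\nu)=\sup_{M\in\mathbb N}\limsup_{d\to\infty}\sup_{2\le T\le d^M}\frac{\log\{1+\mathfrak R(d,d^\nu,T)/\sqrt T\}}{\log d}.$$

Theorems 2.1 and 2.3 give

$$1+\frac{\min\{\nu,7/8\}}{14}\le\beta(\nu)\le1+\frac\nu4,\qquad0<\nu\le\frac43.\tag{8}$$

The table lists exponents of $d$ in the regret.

| entropy | lower bound | upper bound | one-query analysis |
|---|---|---|---|
| $\log^3d$ | $1$ | $1$ | $1$ |
| $d^{\nu}$, $\nu\le7/8$ | $1+\nu/14$ | $1+\nu/4$ | $1+\nu/2$ |
| $d$ | $17/16$ | $5/4$ | $3/2$ |

The threshold for linear dimension dependence is sharp: an entropy bound guarantees regret $d^{1+o(1)}\sqrt T$ at polynomial horizons exactly when it is $d^{o(1)}$. Also, any family attaining the rate $d^{4/3}\sqrt T$ must hide $\widetilde\Omega(d^{4/3})$ bits.

These statements transfer to the stopped exponent. For nondegenerate Borel class sequences, Xu (2026, Theorem 2.4) proves that the regret exponent equals $(1+\alpha_{\rm stop})/2$. Hence every such sequence with entropy at most $d^{\nu+o(1)}$ at polynomial horizons has $\alpha_{\rm stop}\le1+\nu/2$, for $\nu\le4/3$. In particular, $\alpha_{\rm stop}\le3/2$ for the parametric families above when $P=\widetilde O(d)$.

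The remaining question is the value of $\beta(\nu)$. Our experiment works at a single loss scale, whereas the lower bound must also guard against queries of much higher loss. Such queries may lower the exponent $1/4$.

## A Proof of the upper bound

Sections A.1–A.4 prove Theorem 2.2. Implied constants do not depend on $A$. We may therefore assume that $\ell$ exceeds any given constant, and that $2^{-\ell}$ is smaller than any given inverse power of $dT\ell$.

Write $\phi_f(\Sigma)=\log(1+z_f^\top\Sigma^{-1}z_f/\rho^2)$. A bar denotes the average over $f\sim Q$.

We begin with three elementary facts.

First, $\Psi$ is an infimum of linear functions of $Q$. Thus $\Psi(Q)\ge\mathbb E\Psi(Q')$ for every experiment, and all three terms in (6) are nonnegative.

Second, take $Y\sim N(0,s^2I)$ with $s=b/(16T^2\sqrt d)$. Then $\mathbb E\Delta_f(Y)\le2b$. Since $|z_f|\le5d$, we get $0\le\Psi\le\ell-1$.

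Third, let $\bar f_t$ be the posterior mean before query $t$, and let $\delta_t=(\bar f_t-f)(X_t)$. Then

$$\mathcal I:=\sum_t\mathbb E\delta_t^2\le9\,I(f;Z).\tag{9}$$

Indeed, if $\vartheta\in[0,1]$ is random, Pinsker's inequality applied to the event $\{\vartheta+\xi>0\}$ gives

$$I(\vartheta;\vartheta+\xi)\ge2\operatorname{Var}\big(\mathbb P(\vartheta+\xi>0\mid\vartheta)\big)\ge\operatorname{Var}(\vartheta)/(\pi e).$$

By (3), the possible values of $f(X_t)$ lie in an interval of length one. The chain rule now gives (9).

### A.1 A Gaussian adapted to the posterior

Let $K_0\subset\mathbb R^d$ be a convex body whose uniform law has mean zero and identity covariance. Let $\|\cdot\|_{K_0}$ be its gauge and let $G\sim N(0,I)$. Then

$$B_2^d\subset K_0\subset2dB_2^d,\qquad\mathbb E\|G\|_{K_0}\lesssim\log d,\qquad\mathbb E\sup_{x\in K_0}\langle G,x\rangle\lesssim d\log^2d.\tag{10}$$

See Bizeul and Klartag (2025, Corollary 1.7 and equations (10)–(11)). The last estimate is due to Milman (2015). No symmetry is required.

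By (3), $K=\{\bar\Delta\le2b\}$ is a convex body with $0\in K\subset7dB_2^d$. Let $\mu$ and $\Gamma$ be the mean and covariance of its uniform law. Put $h(y)=\sup_{x,x'\in K}\langle y,x-x'\rangle$.

**Lemma A.1 (Fit and width).** *The vector $Y_K\sim N(\mu,\ell^{-2}\Gamma)$ satisfies $\mathbb E\bar\Delta(Y_K)\le3b$. A centered Gaussian vector $\Xi$ with covariance at most $\sigma^2\Gamma^{-1}$ satisfies $\mathbb P\{h(\Xi)>\sigma d\ell^2\}\le e^{-\ell}$.*

*Proof.* Apply (10) to $K_0=\Gamma^{-1/2}(K-\mu)$. Its gauge is $1$-Lipschitz and has Gaussian mean at most $\ell/2$. Hence $\mathbb P(Y_K\notin K)\le e^{-\ell^2/8}$. Also $\bar\Delta(Y_K)\le1+16T^2|Y_K|$ and $\mathbb E|Y_K|^2\le49d^2$. By Cauchy–Schwarz, the event $Y_K\notin K$ contributes at most $1/T\le b$.

As a function of a standard Gaussian vector, $h(\Xi)$ is $4d\sigma$-Lipschitz. By (10) and Jensen's inequality, its mean is at most $\sigma d\ell^2/2$. Gaussian concentration gives the second claim. □

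Choose $Y$ within $1/(\ell^4k)$ of the infimum in (5), and call its covariance $\Sigma$. Then $\mathbb E\bar\Delta(Y)\le\ell b$. We use the notation

$$(x,x')=x^\top\Sigma^{-1}x',\qquad\|x\|^2=(x,x),\qquad\|y\|_*^2=y^\top\Sigma y.$$

With $Y$ and $Y_K$ independent, define

$$Y_1=(1-\ell^{-1})Y+\ell^{-1}Y_K,\qquad U=\ell^{-2}Y_1.$$

Their covariances are $\Sigma_1=(1-\ell^{-1})^2\Sigma+\ell^{-4}\Gamma$ and $S=\ell^{-4}\Sigma_1$. Convexity gives

$$\mathbb E\bar\Delta(Y_1)\le(1-\ell^{-1})\mathbb E\bar\Delta(Y)+3b/\ell\le\ell b.\tag{11}$$

The score $V=S^{-1}(U-\mathbb EU)$ has law $N(0,S^{-1})$, and

$$S^{-1}\preceq2\ell^4\Sigma^{-1},\qquad S^{-1}\preceq\ell^8\Gamma^{-1}.\tag{12}$$

The smoothed gap $g_f(x)=\mathbb E_U\Delta_f(x+U)$ is nonnegative, smooth and convex. It satisfies

$$g_f\big((1-\ell^{-2})x\big)\le\Delta_f(x)+\ell^{-2}\mathbb E_{Y_1}\Delta_f(Y_1).\tag{13}$$

In particular, $\bar g(0)\le2b$. Differentiating the Gaussian density and using Cauchy–Schwarz with (12) gives

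$$\nabla(\bar g-g_f)(x)=\mathbb E_U\big[V(\bar f-f)(x+U)\big],\qquad\|\nabla(\bar g-g_f)(x)\|_*^2\le2\ell^4\,\mathbb E_U(\bar f-f)^2(x+U).\tag{14}$$

The same formulas hold when the bar denotes the average under any later posterior.

### A.2 A bounded comparator

Draw a tilt $\eta\sim N(0,S^{-1}/n)$ independently of $f$. For the analysis only, define

$$u=(1-\ell^{-2})\times\begin{cases}z_f,&\|z_f\|\le2\rho,\\[2pt]\dfrac{2\rho z_f}{\|z_f\|}\,\mathbf 1\{\langle\eta,z_f\rangle>0\},&\|z_f\|>2\rho.\end{cases}$$

Thus $\|u\|\le2\rho$. A nearby minimizer gives a small loss, while a distant one gives a direction along which the tilt can be exploited.

**Lemma A.2 (Value of the comparator).** $\ \mathbb E[g_f(u)-\langle\eta,u\rangle]\le12b/\ell$.

*Proof.* Since $\Sigma_1\succeq(1-\ell^{-1})^2\Sigma$, the variable $\phi_f(\Sigma)-\phi_f(\Sigma_1)+3/\ell$ is nonnegative. Compare $Y$ with $Y_1$ in (5). Near-optimality of $Y$ and (11) show that the variable has mean at most $7/\ell$. Hence

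$$\phi_f(\Sigma)-\phi_f(\Sigma_1)\le\log2$$

outside a set of $f$ with probability at most $11/\ell$.

If this inequality holds and $\|z_f\|>2\rho$, then

$$z_f^\top\Sigma_1^{-1}z_f\ge(\|z_f\|^2-\rho^2)/2\ge\|z_f\|^2/4.$$

The standard deviation of $\langle\eta,z_f\rangle$ is then at least $\ell^2\|z_f\|/(2\sqrt n)$, so

$$\mathbb E[\langle\eta,u\rangle\mid f]\ge(1-\ell^{-2})\frac{\rho\ell^2}{\sqrt{2\pi n}}\ge b.$$

For every other $f$, this conditional mean is nonnegative.

The gap $\Delta_f$ vanishes at $z_f$ and is at most $b$ on the segment $[0,z_f]$. The gain from the tilt therefore pays for the first term of (13), except on the exceptional set. That set contributes at most $11b/\ell$. By (11), the second term of (13) contributes at most $b/\ell$. □

### A.3 One query controls the effect of noise

Set

$$\lambda=\frac{\ell^5k}{nb},\qquad r^2=\frac b\lambda.$$

From (4) and $k\le d^{2/3}$,

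$$\rho^2/r^2=\ell^3k,\qquad r\ge\ell^{9/2}k.\tag{15}$$

Let $\zeta_0=-n^{-1}\sum_{t=1}^nV'_t\xi'_t$, where the $V'_t$ are copies of $V$ and the $\xi'_t$ are standard normal. These variables are independent of each other and of $(f,\eta)$, and the learner simulates them. Put $\Xi=\eta+2\zeta_0$ and

$$\Phi_f(x)=\langle\Xi,x\rangle-\tfrac12g_f(x)-\tfrac\lambda8\|x\|^2.$$

Let $\bar x$ maximize $\bar\Phi$. The *probe* is the one-query experiment $X=\bar x+U$. Its prediction variance is $v=\mathbb E(\bar f-f)^2(X)$.

**Lemma A.3 (Probe).** *The probe has expected regret at most $5b$. If $v\le k/n$, then*

$$\mathbb E\sup_x\Phi_f(x)\lesssim b/\ell.\tag{16}$$

*Proof.* We first show that

$$\mathbb E\sup_x\big\{\langle\Xi,x\rangle-\tfrac14\bar g(x)-\tfrac\lambda8\|x\|^2\big\}\lesssim b/\ell.\tag{17}$$

Let $m=\mathbb EU$. Jensen's inequality gives $\bar\Delta(x+m)\le\bar g(x)$, so $m\in K$. Since $\bar\Delta(0)\le b$, convexity also gives $(x+m)/(1+\bar g(x)/b)\in K$. Therefore

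$$\langle\Xi,x\rangle\le h(\Xi)\{2+\bar g(x)/b\}.$$

Given the $\xi'_t$, the vector $\Xi$ is Gaussian with covariance $\chi^2S^{-1}/n$, where $\chi^2=1+4n^{-1}\sum_t(\xi_t')^2$. Also $\mathbb P(\chi>3)\le e^{-n/8}$. Lemma A.1 and (12) show that $h(\Xi)\le3b/\ell$ outside probability $2e^{-\ell}$. On this event the supremum in (17) is at most $6b/\ell$. It is always at most $2\|\Xi\|_*^2/\lambda$, whose $L^2$ norm is $O(bd/\ell)$. Cauchy–Schwarz on the exceptional event proves (17).

We have $\bar\Phi(\bar x)\ge\bar\Phi(0)\ge-b$. Together with (17), this gives $\frac14\mathbb E\bar g(\bar x)\le b+O(b/\ell)$, which is the regret claim.

Finally, $\Phi_f$ is $\lambda/4$-strongly concave, and $\nabla\Phi_f(\bar x)=\frac12\nabla(\bar g-g_f)(\bar x)$. Hence

$$\sup_x\Phi_f(x)\le\Phi_f(\bar x)+\frac1{2\lambda}\|\nabla(\bar g-g_f)(\bar x)\|_*^2.$$

The pair $(\Xi,\bar x)$ is independent of $f$, so (17) bounds the mean of the first term. By (14), the second term has mean at most $\ell^4v/\lambda\le b/\ell$. □

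If $v>k/n$, the probe itself satisfies (6). Its cost is at most $6b^2$, while $I(f;Z)/k\ge1/(9n)$ by (9). We assume from now on that $v\le k/n$.

### A.4 The adaptive experiment

The experiment has $\ell$ windows of $n$ queries. It first draws $\eta$ and $y_0=\zeta_0$. Let $\mathcal H_t$ be the history before query $t$, and let $\bar f_t,\bar g_t$ be the corresponding posterior means. The law of $U$ and the norm $\|\cdot\|$ stay fixed throughout.

In window $j$, put $w_j=\eta+2y_{j-1}$. At each time $t$ in this window, compute

$$x_t=\arg\min_x\Big\{\bar g_t(x)-\langle w_j,x\rangle+\frac\lambda2\|x\|^2\Big\}.\tag{18}$$

Then draw a fresh copy $(U_t,V_t)$ of $(U,V)$ and query $X_t=x_t+U_t$. At the end of the window, set

$$y_j=\frac1n\sum_{t\in\text{window }j}V_t\{\bar f_t(X_t)-O_t\}.\tag{19}$$

Query $t$ has expected regret $\mathbb Eg_f(x_t)$. Comparing $x_t$ with $0$ in (18) shows that all moments used below are finite.

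**Lemma A.4 (Stability).** *There is $\omega\lesssim(b/\ell)(1+\mathcal I/k)$ such that, for every $t$ in window $j$,*

$$\mathbb E\langle w_j,x_t\rangle\le\tfrac12\mathbb Eg_f(x_t)+\tfrac\lambda4\mathbb E\|x_t\|^2+\omega,\tag{20}$$

$$\tfrac12\mathbb Eg_f(x_t)+\tfrac\lambda4\mathbb E\|x_t\|^2\le2b+\omega.\tag{21}$$

*Proof.* Write $y_j=s_j+\zeta_j$, where

$$s_j=\frac1n\sum_tV_t\delta_t,\qquad\zeta_j=-\frac1n\sum_tV_t\xi_t,\qquad s_0=0.$$

For every $j$, the vector $\eta+2\zeta_{j-1}$ is independent of $f$ and has the law of $\Xi$. Estimate (16) is uniform in $x$, so it applies to the dependent point $x_t$:

$$\mathbb E\langle\eta+2\zeta_{j-1},x_t\rangle\le\tfrac12\mathbb Eg_f(x_t)+\tfrac\lambda8\mathbb E\|x_t\|^2+O(b/\ell).$$

For the remaining part of $w_j$, use

$$2\langle s_{j-1},x_t\rangle\le\tfrac\lambda8\|x_t\|^2+\tfrac8\lambda\|s_{j-1}\|_*^2.$$

By (14), the conditional mean of $V_t\delta_t$ given $(f,\mathcal H_t)$ is

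$$e_t=\nabla(\bar g_t-g_f)(x_t).$$

Separating these means from the martingale differences gives

$$\mathbb E\|s_j\|_*^2\le\frac2n\sum_t\mathbb E\|e_t\|_*^2+\frac2{n^2}\sum_t\mathbb E\big[\|V_t\|_*^2\delta_t^2\big].$$

The vector $G_t=S^{1/2}V_t$ is standard Gaussian, and $\|V_t\|_*^2\le2\ell^4|G_t|^2$. Since $|\delta_t|\le1$,

$$|G_t|^2\delta_t^2\le n\delta_t^2+|G_t|^4/(4n).$$

Using $\mathbb E|G_t|^4\le3d^2\le4n$ and (14), we obtain $\mathbb E\|s_j\|_*^2\le8\ell^4(\mathcal I+1)/n$. The definition of $\lambda$ now gives (20).

Comparison with $0$ in (18) yields

$$\mathbb Eg_f(x_t)+\tfrac\lambda2\mathbb E\|x_t\|^2\le2b+\mathbb E\langle w_j,x_t\rangle.$$

Substituting (20) proves (21). □

The next lemma is the step that uses continuation.

**Lemma A.5 (Amplification finds a direction).** *If $\mathcal I\le k$ and $\mathbb P(\mathsf M)\le1/2$, there is a deterministic time $t$ such that*

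$$\mathbb E(x_t,u)\ge r^2/200,\qquad\mathbb E\|x_t\|^2\le12r^2,\qquad\mathbb Eg_f(x_t)\le6b.\tag{22}$$

*Proof.* Here $\omega\lesssim b/\ell$, so (21) gives the last two bounds for every $t$.

Put $a_j=\mathbb E\langle y_j,u\rangle$. Then $a_0=0$. Since $u$ is a function of $(f,\eta)$,

$$a_j=\frac1n\sum_{t\in\text{window }j}\mathbb E\langle e_t,u\rangle\qquad(j\ge1).$$

We combine three facts:

- $\mathbb E[e_t\mid\mathcal H_t]=0$, and hence $\mathbb E\langle e_t,x_t\rangle=0$.
- Optimality in (18) gives $\nabla\bar g_t(x_t)=w_j-\lambda\Sigma^{-1}x_t$.
- Convexity gives $\langle\nabla g_f(x_t),u-x_t\rangle\le g_f(u)-g_f(x_t)$.

They imply

$$\begin{aligned}\mathbb E\langle e_t,u\rangle&=\mathbb E\langle e_t,u-x_t\rangle\\&\ge2a_{j-1}+\mathbb E[\langle\eta,u\rangle-g_f(u)]-\lambda\mathbb E(x_t,u)+\mathbb E\big[g_f(x_t)+\lambda\|x_t\|^2-\langle w_j,x_t\rangle\big].\end{aligned}$$

The value $\bar g_t(x_t)$ is at least the current Bayes risk. That risk exceeds $b/24$ outside $\mathsf M$, so $\mathbb Eg_f(x_t)\ge b/48$. Lemma A.2 and (20) therefore give

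$$\mathbb E\langle e_t,u\rangle\ge2a_{j-1}+\frac b{100}-\lambda\mathbb E(x_t,u).\tag{23}$$

Suppose the first bound in (22) fails for every $t$. Then $a_j\ge2a_{j-1}+b/200$, and so $a_\ell\ge(2^\ell-1)/(200T)$. On the other hand, (14) and $\|u\|\le2\rho$ give $a_\ell\le3\ell^2\rho\le6\ell^8d$. This contradicts the choice of $\ell$. □

**Lemma A.6 (Stretching).** *If (22) holds, then $\Psi(Q)-\mathbb E\Psi(Q')\ge1/(\ell^4k)$.*

*Proof.* Write $x=x_t$ and $\tau=2\ell/r$. By (15), $\tau\le2\ell^{-7/2}/k$. Given the transcript, we evaluate (5) at the Gaussian vector

$$\widetilde Y=(1-\tau)Y+\tau\Big(U+\frac{\ell+\gamma}{2\ell}\,x\Big),$$

where $Y$, $U$ and $\gamma\sim N(0,1)$ are fresh and independent.

*The loss term.* Clip $\gamma$ to $[-\ell,\ell]$, and use convexity and the Lipschitz bound:

$$\mathbb E\Delta_f(\widetilde Y)\le\mathbb E\Delta_f(Y)+\tau\big\{\bar g(0)+\mathbb Eg_f(x)+16T^2\,\mathbb E|x|\;\mathbb E(|\gamma|-\ell)_+\big\}.$$

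By (3) and Jensen's inequality, $|x+\mathbb EU|\le d\{5+g_f(x)\}$. Also $|\mathbb EU|\le7d$. Thus $\mathbb E|x|\lesssim d$, and the expression in braces is $O(b)$. The loss term in (5) increases by $O(\tau)$.

*The logarithmic term.* We have $\operatorname{Cov}(\widetilde Y)\succeq(1-\tau)^2(\Sigma+xx^\top/r^2)$. The Sherman–Morrison formula and $\log(1-s)\le-s$ give

$$\phi_f(\Sigma)-\phi_f(\operatorname{Cov}\widetilde Y)\ge\frac{(x,z_f)^2}{(r^2+\|x\|^2)(\rho^2+\|z_f\|^2)}-3\tau.$$

The comparator is $u=\vartheta z_f$ with $0\le\vartheta\le1$ and $\|u\|\le2\rho$. Hence $\vartheta^2(\rho^2+\|z_f\|^2)\le5\rho^2$. By Cauchy–Schwarz, (22) and (15), the fraction has mean at least

$$\mathbb E\frac{(x,u)^2}{5\rho^2(r^2+\|x\|^2)}\ge\frac{\{\mathbb E(x,u)\}^2}{5\rho^2(r^2+\mathbb E\|x\|^2)}\gtrsim\frac{r^2}{\rho^2}=\frac1{\ell^3k}.$$

Subtract the $O(\tau)$ terms and the tolerance $1/(\ell^4k)$ in the choice of $Y$. For large $\ell$, at least $1/(\ell^4k)$ remains. □

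*Proof of Theorem 2.2.* The case $v>k/n$ was treated above. Otherwise use the adaptive experiment. By (21),

$$b^2N+b\,\mathbb ER\lesssim\ell nb^2(1+\mathcal I/k)\lesssim\ell^{15}d^2(1+\mathcal I/k).$$

By (9), the bracket in (6) is at least $\mathcal I/(9k)$. It is also at least $\ell^{-4}$. This is immediate if $\mathcal I>k$ or $\mathbb P(\mathsf M)>1/2$, and it follows from Lemmas A.5 and A.6 otherwise. These two lower bounds give (6). □

The construction can be made Borel in $Q$. Choose $Y$ as the first admissible Gaussian in an enumeration of those with rational parameters. The moments of $K$ are Borel in $Q$, and $\bar x$ and $x_t$ are unique optimizers.

### A.5 From local experiments to regret

Let $k=\min\{\sqrt p,d^{2/3}\}$ and $D=c_1\ell^{20}d^2(p/k+k)$, where $c_1$ is a large universal constant.

**Proposition A.7 (One scale).** *Suppose $\mathcal F$ is localized at scale $b$ and $\log|\mathcal F|\le p$. There is a randomized stopped procedure with output $\widehat x$ such that, for every $f\in\mathcal F$,*

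$$b^2\mathbb E_fN+b\,\mathbb E_fR\le3D,\qquad\mathbb E_f\Delta_f(\widehat x)\le b/8.$$

*Proof.* Fix a prior. Repeat the experiment of Theorem 2.2 from the current posterior until $\mathsf M$ occurs. Return the Bayes action of least norm at the first time the risk was at most $b/24$.

Sum (6) over any finite number of repetitions. The information terms total at most $p$, the potential drops total at most $\ell$, and the hit probabilities total at most one. By monotone convergence, the expected cost is at most $D$. The procedure therefore stops almost surely, and $\mathbb E\Delta_f(\widehat x)\le b/24$.

Define the risk of a procedure under $f$ as

$$\frac{b^2\mathbb E_fN+b\,\mathbb E_fR}D+\frac{24\,\mathbb E_f\Delta_f(\widehat x)}b.$$

The finite risk vectors form a convex subset of $\mathbb R_+^{\mathcal F}$. For every prior of full support, one of them has average at most $2$.

Suppose none has all coordinates at most $3$. Separation then gives a prior under which every average is at least $3$. Mix this prior with the uniform law, with weights $0.9$ and $0.1$. The result has full support and all averages at least $2.7$, a contradiction. □

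*Proof of Theorem 2.1.*

*Reduction to a finite class.* If $\|F-F'\|_\infty\le1/T$, Pinsker's inequality bounds the total variation distance between their transcripts by $1/(2\sqrt T)$. Their expected regrets under any policy then differ by $O(\sqrt T)$. We may thus assume $\log|\mathfrak F|\le p$.

*Extension to $\mathbb R^d$.* By John's theorem, assume $B_2^d\subset C\subset dB_2^d$. Let $\pi$ be the gauge of $C$, and put $\delta=1/(4T)$. Define

$$\psi(x)=8T^2(\pi(x)-1+3\delta)_+,\qquad f(x)=\psi(x)+\max\Big\{F(x),\frac{\pi(x)-1+2\delta}\delta\Big\}.$$

Outside $C$, the maximum means its second entry. That entry already dominates on $\{\pi\ge1-\delta\}$, so $f$ is locally convex and hence convex.

A convex function $F:C\to[0,1]$ is $2/\delta$-Lipschitz on $\{\pi\le1-\delta/2\}$. Therefore $f$ is $16T^2$-Lipschitz. Moreover,

$$|f-f'|\le1,\qquad\Delta_f(0)\le1,\qquad\Delta_f(x)\ge|x|/d-2,\qquad\min f\le\min_CF+3\delta.$$

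On $\{\pi\le1-2\delta\}$ we have $f=F+\psi$. A query to $f$ in this set can be simulated exactly, at real regret at most $\Delta_f(x)+3\delta$. Elsewhere $\Delta_f\ge T$. At the first query outside the set, abandon the simulation and play $0$. Pathwise,

$$R_T\le\min\Big\{T,\ 1+\sum_{t\le T}\Delta_f(X_t)\Big\}.\tag{24}$$

*Halving the scale.* If $D\ge T$, then $R_T\le\sqrt{DT}$ trivially. Otherwise start with $b=1$ and center $c=0$. While $b>\sqrt{D/T}$, do the following.

1. Form the class $\{f(c+\cdot):\Delta_f(c)\le b\}$. If it is empty, play $0$ from then on. Otherwise $|c|\le3d$, and the class is localized at scale $b$.
2. Run the procedure of Proposition A.7 independently $\ell$ times.
3. Query each output $\lceil128\ell/b^2\rceil$ times. Move $c$ to the output with the smallest average, and halve $b$.

After the loop, play $c$ in all remaining rounds. The entire policy is cut off at time $T$.

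Suppose a scale begins with $\Delta_f(c)\le b$. Its expected regret is $O(\ell D/b)$. Each output has gap at most $b/4$ with probability at least $1/2$. Each average is accurate to $b/8$ outside probability $2e^{-\ell}$. The new center therefore has gap at most $b/2$ outside probability $2^{-\ell}+2\ell e^{-\ell}$.

There are at most $\ell$ scales, so by (24) failures contribute $O(1)$. Summing over the scales and adding the final phase gives $\mathbb ER_T\lesssim\ell\sqrt{DT}$. Since $p/k+k\le2\sqrt p+pd^{-2/3}$, this proves (2). □

## B A chain of dimples

Notation in this appendix is independent of Appendix A. We take $d$ large in terms of $M$, put $L=\lceil\log d\rceil$, and set

$$m=\max\{1,\lfloor p^{3/7}/L^3\rfloor\},\qquad k=\lceil16m^{4/3}\rceil,\qquad q=1+1/L,\qquad r=\sqrt d/L^4,$$

$$\epsilon=L/\sqrt d,\qquad\alpha=2\epsilon\sqrt k,\qquad\kappa=L^{11}m^{2/3}/d^2,\qquad b=\sqrt{m/(\kappa T)}.$$

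Since $m\le d^{3/8}/L^3$ and $T\ge d^4$,

$$mk\le d,\qquad\alpha\le\tfrac14,\qquad\frac mr\,L\alpha\le\frac1{16m},\qquad b\le d^{-1/2}.\tag{25}$$

### B.1 The losses and the prior

Let $\theta_1,\dots,\theta_m$ be orthonormal. For $0\le J\le m$, define the wall

$$W_J(x)=\inf\Big\{(1-\|t\|_1)^{1-q}\,\Big|x-r\sum_{j\le J}t_j\theta_j\Big|^q:\ t\in\mathbb R_+^J,\ \|t\|_1<1\Big\}.\tag{26}$$

It is the radial function $|x|^q$ with a dimple toward each point $r\theta_j$. The objective in (26) is a perspective function and is jointly convex in $(x,t)$. Hence $W_J$ is convex, and $0\le W_J\le W_{J-1}\le|x|^q$ for $J\ge1$. Next put

$$A_j(x)=1-\frac j{4m}-\frac mr\langle\theta_j,x\rangle,\qquad H_J=\max\{W_J,A_1,\dots,A_J\}.$$

The loss is $F=bH_m$ on $rB_2^d$.

At $x^\star=(r/m)\sum_j\theta_j$, every $A_j$ is negative. Letting all $t_j$ increase to $1/m$ shows that $W_m(x^\star)=0$. Thus $\min F=0$. On the ball, $H_m\le\max\{er,1+m\}\le\sqrt d$, so $F$ takes values in $[0,1]$.

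On $2rB_2^d$ we have $0\le W_m\le2er$, so $W_m$ is $2e$-Lipschitz on $rB_2^d$. After rescaling to the unit ball, $F$ has Lipschitz constant at most $b\max\{2er,m\}\le1$.

Put $\delta=T^{-3}$. Every subspace $E$ of dimension at least $d/2$ contains a symmetric list $\mathcal V(E)$ of $O(d/\delta^2)$ unit vectors such that

$$\mathbb P_{v\sim{\rm Unif}(\mathcal V(E))}\{|\langle v,x\rangle|>\epsilon|x|\}\le\delta\qquad\text{for all }x\in E.\tag{27}$$

Indeed, these sets have spherical measure at most $2e^{-L^2/4}\le\delta/2$, and they form a class of VC dimension $O(d)$. The uniform law of large numbers for VC classes supplies the list. Adding the negatives of its members preserves (27).

Generate the directions in order. Let $P_j$ be the projection onto $E_j=\{\theta_1,\dots,\theta_{j-1}\}^\perp$. Draw $v_{j,1},\dots,v_{j,k}$ independently and uniformly from $\mathcal V(E_j)$, and set

$$S_j=\sum_{i=1}^kv_{j,i},\qquad\theta_j=S_j/|S_j|.$$

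A zero sum is normalized to a fixed unit vector in $E_j$. The resulting class satisfies

$$\log|\mathfrak F|\lesssim mk\log(dT).$$

For large $d$, it follows that $\log|\mathfrak F|\le L^2m^{7/3}\le p$.

### B.2 Shielding and sensitivity

**Lemma B.1 (The wall).** *Fix $J\ge1$, a point $x$ and $a>0$. Put $s=|P_Jx|$ and $w=W_{J-1}(x)$, so that $w\ge s^q$.*

*(a) Let $J\le J'\le m$. If $\langle\theta_j,x\rangle\le as$ for $J\le j\le J'$ and $w\ge(2Lra)^q$, then $W_{J'}(x)=w$.*

*(b) Suppose $a\le1/4$ and $|\langle\theta_J,x\rangle|\le as$. Then $W_J(x)\ge(1-a^2)w$. Suppose also that a unit vector $\theta'\in E_J$ satisfies $|\langle\theta',x\rangle|\le as$ and $|\langle\theta_J-\theta',x\rangle|\le a's$. Then replacing $\theta_J$ by $\theta'$ changes $W_J(x)$ by at most $5aa'w$.*

*Proof.* Fix the coefficients $t_1,\dots,t_{J-1}$ in (26). Put

$$\sigma=1-\sum_{j<J}t_j,\qquad y=\frac1\sigma\Big(x-r\sum_{j<J}t_j\theta_j\Big),$$

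and write the remaining coefficients as $\sigma\tau_j$. The objective becomes

$$\sigma(1-\|\tau\|_1)^{1-q}\Big|y-r\sum_{j\ge J}\tau_j\theta_j\Big|^q.\tag{28}$$

At $\tau=0$ it equals $\sigma|y|^q$, which is at least $w$. If $y=0$, then $\tau=0$ is optimal, so assume $y\ne0$. For $j\ge J$ we have $\langle\theta_j,y\rangle=\langle\theta_j,x\rangle/\sigma$, and $|y|\ge s/\sigma$. All the assumed correlation bounds therefore hold with $(y,|y|)$ in place of $(x,s)$.

In case (a), $|y|\ge w^{1/q}\ge2Lra$. Projecting onto $y$ and using Bernoulli's inequality,

$$\Big|y-r\sum_j\tau_j\theta_j\Big|\ge|y|\Big(1-\frac{\|\tau\|_1}{2L}\Big)\ge|y|(1-\|\tau\|_1)^{1/(2L)}.$$

Since $q/(2L)\le q-1$, the choice $\tau=0$ minimizes (28).

In case (b), $\tau$ is a scalar. With $c=\langle\theta_J,y\rangle/|y|$ and $\nu=r\tau/|y|$, expression (28) equals

$$\sigma|y|^q(1-\tau)^{1-q}(1-2c\nu+\nu^2)^{q/2}.$$

The last bracket is at least $1-a^2$, which gives the lower bound. For either choice of direction, values with $\nu>2a$ are no better than $\tau=0$. For $\nu\le2a$, changing $c$ by at most $a'$ multiplies the bracket by at most $1+5aa'$. Take infima, exchange the two directions, and use $W_J\le w$. □

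**Lemma B.2 (One visible direction).** *Put $s=|P_Jx|$, and suppose $|\langle\theta_J,x\rangle|\le\alpha s$.*

*(a) $H_J(x)\ge1/2$.*

*(b) If $|\langle\theta_j,x\rangle|\le2L\epsilon|P_{J+1}x|$ for all $j>J$, then $H_m(x)=H_J(x)$.*

*(c) Suppose a unit vector $\theta'\in E_J$ satisfies $|\langle\theta',x\rangle|\le\alpha s$ and $|\langle\theta_J-\theta',x\rangle|\le10\epsilon s/\sqrt k$. Let $H_J'$ be defined with $\theta'$ in place of $\theta_J$. Then*

$$\{H_J(x)-H'_J(x)\}^2\le\kappa H_J(x).\tag{29}$$

*Proof.* By (25), each affine piece of index at least $J$ covered by the hypotheses is within $s/(16m)$ of its intercept.

If $s\ge2$, Lemma B.1(b) gives $W_J(x)\ge15s/16$, which exceeds all these pieces. The same holds with $\theta'$. If $s<2$, then $A_J(x)\ge5/8$, and under the hypothesis of (b), $A_J(x)$ dominates every later piece. This proves (a). It also shows that the later affine pieces are irrelevant in (b).

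For (b), we may assume $J<m$. Apply Lemma B.1(a) at index $J+1$ with $a=2L\epsilon$. Here $2Lra=4/L\le1/2$. Thus either $W_m(x)=W_J(x)$, or both values are below $1/2$. In the second case, (a) shows that neither wall attains the maximum.

For (c), put $w=W_{J-1}(x)$, so that $w\le2H_J(x)$. By Lemma B.1(a), the two walls agree unless $w<(2Lr\alpha)^q\le e\sqrt k$. In that case Lemma B.1(b) bounds their squared difference by

$$(100\epsilon^2w)^2\lesssim\epsilon^4\sqrt k\,H_J(x)\lesssim\frac{L^4m^{2/3}}{d^2}H_J(x).$$

The piece $A_J$ matters only when $s<2$. Its squared change is then at most

$$\Big(\frac{20m\epsilon}{r\sqrt k}\Big)^2\lesssim\frac{L^{10}m^{2/3}}{d^2}.$$

Together with (a), these estimates give (29) for large $d$. □

### B.3 The cost of each link

Call index $j$ *regular* if

$$|\langle v_{j,i},S_j-v_{j,i}\rangle|\le\epsilon|S_j-v_{j,i}|\qquad\text{for all }i.$$

By (27), regularity fails with probability at most $k\delta$. Say that $x$ *hits* $v_{j,i}$ if $|\langle v_{j,i},x\rangle|>\epsilon|P_jx|$.

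**Lemma B.3 (Deleting a summand).** *If $J$ is regular, then $|S_J|\ge\sqrt k/2$. If moreover $x$ hits none of $v_{J,1},\dots,v_{J,k}$, then $|\langle\theta_J,x\rangle|\le\alpha|P_Jx|$. In that case, for every $i$, the normalization $\theta'$ of $S_J-v_{J,i}$ satisfies the hypotheses of Lemma B.2(c).*

*Proof.* Write $S=S_J$, $S'=S-v_{J,i}$ and $s=|P_Jx|$. Regularity gives $\big||S|^2-k\big|\le k\epsilon(|S|+1)$. Hence

$$\big||S|-\sqrt k\big|\le k\epsilon\le\sqrt k/8.$$

Since $k\ge16$, both $|S|$ and $|S'|$ lie in $[\sqrt k/2,2\sqrt k]$. Regularity also gives

$$\big||S|^2-|S'|^2\big|\le1+2\epsilon|S'|\le2,$$

so $\big||S|-|S'|\big|\le2/\sqrt k$.

If there is no hit, $|\langle S,x\rangle|$ and $|\langle S',x\rangle|$ are at most $k\epsilon s$. This gives both bounds by $\alpha s$. Finally,

$$|\langle\theta_J-\theta',x\rangle|\le\frac{\epsilon s}{|S|}+k\epsilon s\,\frac{\big||S|-|S'|\big|}{|S||S'|}\le\frac{10\epsilon s}{\sqrt k}.\qquad\square$$

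Fix a policy and run it against the following *staged oracle*. The stage $J$ starts at $1$. If a query $x$ hits some $v_{J,i}$, stage $J$ is completed, and the same query is passed to stage $J+1$. Otherwise the oracle answers $bH_J(x)+\xi$ and charges $bH_J(x)$ to stage $J$. The game ends when stage $m$ is completed or $T$ queries have been answered.

The history before stage $J$ depends only on the earlier vectors, the noise and the policy's coins. Conditionally on that history and the earlier vectors, the $v_{J,i}$ are still independent and uniform on $\mathcal V(E_J)$.

**Lemma B.4 (No stage is cheap).** *The probability that $J$ is regular and stage $J$ is completed with total charge at most $1/(b\kappa)$ is at most $k\sqrt{eT\delta}$.*

*Proof.* Condition on the start of the stage. Let $\mathsf E_i$ be the stated event together with the requirement that the completing query hits $v_{J,i}$.

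Define a reference law $\mathbb P'$ under which all remaining queries are answered with mean $bH'_J$, where $\theta'$ is the normalization of $S_J-v_{J,i}$. Under $\mathbb P'$, the queries are independent of $v_{J,i}$. Thus $\mathbb P'(\mathsf E_i)\le T\delta$ by (27).

Stop just before answering the first query that hits a vector of stage $J$, or that would make $\sum_tb^2(H_J-H'_J)^2(X_t)$ exceed one. If there is no such query, stop at the horizon. This is a stopping rule in the filtration that includes all the $v_{J,i}$ and the next query. The stopped Gaussian likelihood ratio $\mathsf L$ satisfies $\mathbb E'\mathsf L^2\le e$.

On $\mathsf E_i$, Lemma B.3 and (29) bound the sum of squared differences by $b\kappa$ times the charge, which is at most one. The stop therefore occurs at the completing query, and $\mathsf E_i$ is determined by the stopped history. Hence

$$\mathbb P(\mathsf E_i)=\mathbb E'[\mathsf L\mathbf 1_{\mathsf E_i}]\le\sqrt{eT\delta}.$$

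Sum over $i$. □

*Proof of Theorem 2.3.* Fix $t$ and $j$. The event that $X_t$ is answered in a stage before $j$, and the value of $X_t$ on that event, do not depend on the vectors of index $j$. By (27), symmetry of the list and Hoeffding's inequality, such a query satisfies

$$|\langle S_j,X_t\rangle|\le L\epsilon\sqrt k\,|P_jX_t|\tag{30}$$

outside probability $k\delta+2e^{-L^2/2}$.

Consider the event that all indices are regular, that (30) holds for all such pairs $(t,j)$, and that every completed stage has charge above $1/(b\kappa)$. Its complement has probability at most

$$mk\delta+Tm\big(k\delta+2e^{-L^2/2}\big)+mk\sqrt{eT\delta}\le\tfrac12.$$

On this event, a query answered in stage $J$ satisfies $|\langle\theta_j,X_t\rangle|\le2L\epsilon|P_{J+1}X_t|$ for every $j>J$. By Lemmas B.3 and B.2(b), its answer has mean $F(X_t)$. Under a coupling with common noise and coins, the real game therefore agrees with the staged game until the latter ends. Each charge is the actual regret of its query.

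If all stages are completed, the regret is at least $m/(b\kappa)=bT$. Otherwise all $T$ queries are answered, and Lemma B.2(a) gives regret at least $bT/2$. The Bayes regret is thus at least

$$\frac{bT}4=\frac{d\,m^{1/6}\sqrt T}{4L^{11/2}}.$$

Since $m\ge p^{3/7}/(2L^3)$, this proves (7). □
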